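# A Short Proof and a Correction of the Graphical Criterion for the Mediation Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Shpitser and VanderWeele (2011) stated that the mediation formula identifies natural direct and indirect effects exactly when the covariates satisfy two adjustment criteria. We give a short argument whose only outside input is the global Markov property. It shows that the two criteria are always sufficient. They are also necessary for a single mediator, and more generally whenever each mediator is the first mediator on some causal path. For the remaining mediator sets the published statement cannot be proved in general, since a graph with five nodes refutes it. The same argument supplies a replacement criterion that is necessary and sufficient for every mediator set.

**KEYWORDS:** adjustment, causal diagrams, completeness, mediation formula, natural direct and indirect effects

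## 1. Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are usually estimated through the mediation formula. Pearl (2001) and Imai et al. (2010) justified this formula by counterfactual independence assumptions, and alternative assumptions have since been studied (Hafeman and VanderWeele, 2011; Forastiere et al., 2018). Shpitser and VanderWeele (2011), hereafter SV, asked which causal diagrams guarantee the formula. Their main result, Theorem 2, answers with two instances of the adjustment criterion of Shpitser et al. (2010). See Steen and Vansteelandt (2018) for a review.

The proof in SV is the only one known to us. It relies on the soundness and completeness theorems for total effects, on counterfactual graphs, and on eleven lemmas, including a parity construction and a perturbation argument. Two questions arise: is this machinery needed, and does the statement hold in the generality claimed?

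The answer to both is no. We characterize the validity of the formula for an arbitrary mediator set, using one separation lemma and one strictly positive counter-model. No result on total effects is assumed. Cutting and joining walks then gives the sufficiency half of SV's theorem in full, and the necessity half under a hypothesis that is automatic for a single mediator. Without that hypothesis, necessity can fail.

Several ingredients have precedents.

- The walk form of the adjustment criterion is due to Henckel et al. (2024, Lemma 22). We reprove the version we need.
- Turning a connection in an enlarged graph into a non-causal walk is the idea of the twin network proof in Shpitser et al. (2010).
- Discrete models supported on a connecting path are classical (Meek, 1995). Treating each visit of a walk as a separate variable appears in Tikka (2027).
- The mediator pattern in our counterexample occurs, for the front-door formula, in Freni et al. (2026, Example 3.4), who build on Wu and Robeva (2026).

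Sections 2 to 4 give the definitions. Section 5 states the results and the counterexample, and Section 6 discusses their scope. The appendices contain the proofs.

## 2. Preliminaries on Graphs and Walks

Let $G$ be a finite directed acyclic graph. Unmeasured variables are nodes of $G$, so a bidirected edge is represented by a hidden common parent. Each node is its own ancestor and descendant.

A *walk* is a sequence $v_0,\dots,v_n$ of successively adjacent nodes. It is a *path* if no node repeats. An edge $v_i\leftarrow v_{i+1}$ is *backward*. A walk without backward edges is *directed*, and is then a path. An interior position $i$ is a *collider* if $v_{i-1}\to v_i\leftarrow v_{i+1}$. A walk from a set $X$ to a disjoint set $Z$ is *proper* if it is in $X$ only at position $0$. It may visit $Z$ several times.

Let $S$ contain neither end of a walk. The walk is *open given $S$* if it is in $S$ at every collider and nowhere else. In particular, a directed path is open given $S$ exactly when it avoids $S$.

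A path is *unblocked by $S$* if its colliders are ancestors of $S$ and its other nodes lie outside $S$. Two sets are *d-separated* by $S$ if no unblocked path joins them.

A *model* for $G$ is a non-parametric structural equation model: each node $v$ is a function of its parents and an error $U_v$, and the errors are mutually independent. As in SV, a function may ignore some of its arguments. Let $G^+$ be $G$ with a node $U_v$ and an edge $U_v\to v$ added for every $v$. We use one standard fact.

**Global Markov property** (Lauritzen et al., 1990; Pearl, 2009). If $S$ d-separates two sets in $G^+$, then they are independent given $S$ in every model for $G$.

## 3. Natural Direct and Indirect Effects

Fix a treatment $A$, an outcome $Y$, a set of mediators $M$ and a set of covariates $C$. These are pairwise disjoint and, as in the sums of SV, discrete. SV call $M$ *standard* if each mediator lies on a directed path from $A$ to $Y$ and some directed path from $A$ to $Y$ avoids $M$. Their proof is given for standard sets. We assume nothing about $M$ unless we say so.

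The counterfactual $Z_x$ is the value of $Z$ when the equations of $X$ are replaced by the constants $x$. The nested counterfactual $Y_{a,M_{a^*}}$ is $Y_{a,m}$ evaluated at $m=M_{a^*}$. Solving the equations in order shows that $Z_x=Z$ on the event $X=x$, and that $Y_{a,M_a}=Y_a$.

**Definition 1 (Validity).** The mediation formula is *valid* in $G$ if, in every model for $G$,

$$P(Y_{a,M_{a^*}}=y)=\sum_{c,m}P(y\mid a,m,c)\,P(m\mid a^*,c)\,P(c) \tag{1}$$

whenever the right side is defined. It is defined when $P(c)>0$ implies $P(a^*,c)>0$, and $P(a^*,m,c)>0$ implies $P(a,m,c)>0$.

Let $\gamma(a,a^*)$ and $\phi(a,a^*)$ be the means of the distributions on the left and right of (1). Then (1) implies the *effect formulas* for the natural direct and indirect effects:

$$
\begin{aligned}
\gamma(a,a^*)-\gamma(a^*,a^*)&=\phi(a,a^*)-\phi(a^*,a^*),\\
\gamma(a,a)-\gamma(a,a^*)&=\phi(a,a)-\phi(a,a^*).
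\end{aligned}\tag{2}
$$

Our counter-models refute (2) as well as (1), so either may be taken as the meaning of validity.

The two customary sets of assumptions, required for all $a,a^*,m$, are as follows.

**Assumption set 1** (Pearl, 2001). P1: $Y_{a,m}\perp\!\!\!\perp A\mid C$. P2: $Y_{a,m}\perp\!\!\!\perp M\mid A,C$. P3: $M_a\perp\!\!\!\perp A\mid C$. P4: $Y_{a,m}\perp\!\!\!\perp M_{a^*}\mid C$.

**Assumption set 2** (Imai et al., 2010). I1: $(Y_{a,m},M_{a^*})\perp\!\!\!\perp A\mid C$. I2 is the same as P2.

## 4. The Adjustment Criterion in Terms of Walks

**Definition 2 (Adjustment criterion).** Let $X,Z,C$ be disjoint. Then $C$ satisfies the adjustment criterion for $(X,Z)$ if

1. no directed path avoiding $X$, even one of length zero, leads to $C$ from a node on a proper directed path from $X$ to $Z$; and
2. $C$ blocks every proper path from $X$ to $Z$ that is not directed.

We state the second clause for proper paths, following Perković et al. (2018). Otherwise the path $M\leftarrow A\to Y$ would make the criterion for $(\{A\}\cup M,Y)$ reject even the unconfounded mediation triangle. Our counterexample does not depend on this convention.

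**Lemma 1** (cf. Henckel et al., 2024). $C$ satisfies the adjustment criterion for $(X,Z)$ if and only if the proper walks from $X$ to $Z$ that are open given $C$ are exactly the directed ones.

## 5. Criteria for Natural Direct and Indirect Effects

Our first result settles validity for every mediator set.

**Theorem 1.** The mediation formula is valid in $G$ if and only if

- **(W1)** every directed path from $A$ to $Y$ avoids $C$;
- **(W2)** every proper walk from $A$ to $Y$ that is open given $C$ is directed;
- **(W3)** every proper walk from $A$ to $Y$ that is open given $M\cup C$ is directed.

If a condition fails, then (2) fails in a model whose variables have finite ranges and a strictly positive joint distribution.

The main theorem of SV follows, in corrected form. We say that the *SV criterion* holds if $C$ satisfies the adjustment criterion both for $(A,M)$ and for $(\{A\}\cup M,Y)$.

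**Theorem 2.**

(a) For every $M$, the SV criterion implies that the mediation formula is valid.

(b) The converse holds if each mediator is the first mediator on some directed path from $A$ to $Y$. In particular, it holds for a single standard mediator.

(c) The converse is false for some standard sets of two mediators.

For (c), take $C=\emptyset$ and $M=\{M_1,M_2\}$ in the graph

$$A\to M_1\to M_2\to Y,\qquad A\to Y,\qquad M_2\leftarrow L\to Y .$$

The set $M$ is standard. The SV criterion fails, because the proper path $M_2\leftarrow L\to Y$ is unblocked. However, $L\perp\!\!\!\perp A\mid M$ and $Y\perp\!\!\!\perp M_1\mid A,M_2,L$. The structural equations therefore give, in every model,

$$
\begin{aligned}
P(Y_{a,M_{a^*}}=y)&=\sum_{m,l}P(y\mid a,m_2,l)\,P(l,m\mid a^*)\\
&=\sum_{m,l}P(y\mid a,m,l)\,P(l\mid a,m)\,P(m\mid a^*)\\
&=\sum_m P(y\mid a,m)\,P(m\mid a^*).
\end{aligned}
$$

So the formula is valid, which proves (c).

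The example also locates the gap in the published proof. Its last case sends the treatment along a directed path to a confounded mediator, and evaluates the formula conditioning on that mediator alone. Any earlier mediator on the path, here $M_1$, must also be conditioned on, and this can remove the bias.

For a negative example, add the edge $A\to M_2$. The walk $A\to M_2\leftarrow L\to Y$ then violates (W3). Similarly, a treatment-induced confounder $L$ of a single mediator violates (W1) if $L\in C$. If $L\notin C$, it violates (W3) through the walk $A\to L\to M\leftarrow L\to Y$.

Finally, the same lemmas reprove Theorem 1 of SV, which says what their criterion does characterize for every $M$. This is not needed for the two theorems above.

**Theorem 3.** Among models with $P(a\mid c)>0$ throughout, the SV criterion holds if and only if assumption set 2 holds in every model, if and only if assumption set 1 holds in every model.

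## 6. Discussion

By Lemma 1, (W1) and (W2) together are the adjustment criterion for the total effect of $A$ on $Y$. Mediation adds only (W3): conditioning on the mediators as well must open no non-causal walk. Confounding between a mediator and the outcome is harmless when it produces no such walk from the treatment. This is in keeping with the recanting district criterion (Shpitser, 2013), in which the obstruction is confounding among children of the treatment.

As in SV, the results concern one formula and all models for a graph. When the conditions fail, the effects may still be identified in another way. Our counter-models give a node one bit for each visit of a walk, so we make no claim about model classes with prescribed state spaces.

## Appendix A (Paths and Walks)

We record two standard operations. The second is essentially Lemma 2 of Shpitser et al. (2010).

**Adding detours.** A *detour* at an ancestor $v\notin S$ of $S$ follows a directed path from $v$ until it first meets $S$, and then returns the same way. Inserting a detour at each collider outside $S$ turns an unblocked path into an open walk.

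**Removing loops.** An open walk with distinct ends can be shortened to an unblocked path with the same ends. To see this, repeatedly delete the stretch between two visits to a node $v$. Each deletion keeps all colliders ancestral to $S$ and all other interior positions outside $S$:

- If the merged visit is an interior non-collider, so was one of the two old visits. Hence $v\notin S$.
- If it is a collider, follow the old walk from the first visit up to the next backward edge, which exists by acyclicity. We arrive at an old collider that descends from $v$. Hence $v$ is an ancestor of $S$.

If the starting node is visited only once, the first edge is never deleted.

## Appendix B (Proofs)

**Proof of Lemma 1.** Assume the criterion. By clause 1, proper directed paths avoid $C$, so they are open.

Now take a proper open walk and remove its loops. By clause 2 the resulting path is directed. So the walk begins $x\to w$, where $w$ lies on a proper directed path to $Z$. If the walk were not directed, its first collider would be a node of $C$ reached from $w$ by a directed path avoiding $X$. This contradicts clause 1.

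Conversely, assume the condition on walks. Then proper directed paths avoid $C$. If clause 1 failed, we could insert into one of them a detour avoiding $X$. This would give a proper open walk that is not directed.

If clause 2 failed, add detours to the offending path and keep the part from its last visit to $X$ onward. This part is proper and open. It either contains the original backward edge, or starts on the return leg of a detour and hence with a backward edge. Again we have a contradiction. ∎

The next lemma gives sufficiency. For disjoint $X,Z,S$, let $D(X,Z,S)$ be the set of nodes having a directed path to $Z$ that avoids $X\cup S$. This set contains $Z$. Write $U_D=(U_v:v\in D)$.

**Lemma 2.** Suppose that every proper walk from $X$ to $Z$ that is open given $S$ is directed. Then $S$ d-separates $X$ from $U_{D(X,Z,S)}$ in $G^+$.

*Proof.* Suppose an unblocked path joins $X$ to $U_w$, where $w\in D(X,Z,S)$. Each error has only one neighbor, so the path lies in $G$ apart from its last edge. Add detours and keep the part from the last visit to $X$ onward.

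Since $w\notin X\cup S$, the final visit to $w$ is an interior non-collider. The walk therefore ends $v\leftarrow w\leftarrow U_w$. Replace the last edge by a directed path from $w$ to $Z$ avoiding $X\cup S$. The result is a proper open walk containing the backward edge $v\leftarrow w$, a contradiction. ∎

For necessity we use a single construction.

**The model of a walk.** Given a walk $v_0,\dots,v_n$ with $n\ge1$, attach a bit $B_i$ to each position $i$. The *inputs* of $B_i$ are the neighboring bits $B_{i\pm1}$ whose edges point toward position $i$. With $R_0,\dots,R_n$ independent and uniform on $[0,1]$, put

$$B_i=\mathbf 1\{R_i<2^{-1-t_i}\},\qquad t_i=\text{the number of inputs of }B_i\text{ equal to }1.$$

The value of a visited node is the tuple of the bits at its visits. Its error is the corresponding tuple of the $R_i$. Unvisited nodes are independent fair coins.

Every input is a coordinate of a parent, so this is a model for $G$. Every configuration has positive probability. For $S$ containing neither end of the walk, define

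$$\Delta_S(s)=P(B_n=1\mid B_0=1,S=s)-P(B_n=1\mid B_0=0,S=s).$$

**Lemma 3.** If the walk is open given $S$, then $\sum_s\Delta_S(s)\,q(s)\ne0$ for every strictly positive function $q$.

*Proof.* Let $T(s)$ be the $2\times2$ matrix with entries $P(B_0=i,B_n=j,S=s)$. Then

$$\Delta_S(s)=\frac{\det T(s)}{P(B_0=0,S=s)\,P(B_0=1,S=s)}.$$

Since the walk is open, fixing $S=s$ fixes exactly the collider bits and some independent coins. Colliders are never adjacent. So two successive unfixed bits are either adjacent or separated by one collider.

Coins and bits without inputs contribute constant factors to the joint probability. The rest consists of one factor for each pair of successive unfixed bits. As a matrix indexed by the pair, this factor is $K$ or $K^{\mathsf T}$ for adjacent bits, and $Q_b$ for bits on either side of a collider with value $b$, where

$$K=\begin{pmatrix}1/2&1/2\\3/4&1/4\end{pmatrix},\qquad
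Q_0=\begin{pmatrix}1/2&3/4\\3/4&7/8\end{pmatrix},\qquad
Q_1=\begin{pmatrix}1/2&1/4\\1/4&1/8\end{pmatrix}.$$

Summing out the interior unfixed bits shows that $T(s)$ is a positive constant times the product of these matrices. Their determinants are $-1/4$, $-1/8$ and $0$. So $\Delta_S(s)$ has one fixed nonzero sign when all collider bits are $0$, and vanishes otherwise. No cancellation is possible in the sum. ∎

**Proof of Theorem 1.** *Sufficiency.* Fix $a,a^*$ and write $Y'=Y_{a,M_{a^*}}$. Let $D_1=D(A,Y,C)$ and $D_2=D(A,Y,M\cup C)\subseteq D_1$. By (W2), (W3), Lemma 2 and the Markov property,

$$U_{D_1}\perp\!\!\!\perp A\mid C,\qquad U_{D_2}\perp\!\!\!\perp A\mid M,C. \tag{3}$$

We obtain $Y'$ by solving the equations twice: first with $A=a^*$, and then with $A=a$ and $M$ held at its values from the first pass. Non-descendants of $A$ keep their actual values in both passes.

Every parent of a node in $D_1$ lies in $D_1\cup\{A\}\cup C$. By (W1), the parents in $C$ are non-descendants of $A$. Both passes can therefore be carried out within $D_1$, using the actual value of $C$. Hence $Y'$ is a function of $(C,U_{D_1})$.

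For the same reason, solving the equations of $D_2$ alone gives a function $g$ with

$$Y=g(A,M,C,U_{D_2}),\qquad Y'=g(a,M_{a^*},C,U_{D_2}).$$

Using the second part of (3), and then the fact that $M_{a^*}=M$ when $A=a^*$, we get

$$P(y\mid a,m,c)=P\{g(a,m,c,U_{D_2})=y\mid a^*,m,c\}=P(Y'=y\mid a^*,m,c).$$

The right side of (1) is therefore $\sum_cP(Y'=y\mid a^*,c)P(c)$. By the first part of (3), this equals $P(Y'=y)$.

*Necessity.* Take a walk that violates one of the conditions, and form its model. The walk is proper, so $A=B_0$. Compute the means $\gamma$ and $\phi$ for the coordinate $B_n$ of $Y$. The first formula in (2), and the sum of the two formulas, would give

$$\gamma(1,0)-\gamma(0,0)=\sum_{c,m}\Delta_{M\cup C}(m,c)\,P(m\mid A=0,c)\,P(c), \tag{4}$$

$$\gamma(1,1)-\gamma(0,0)=\sum_c\Delta_C(c)\,P(c). \tag{5}$$

Suppose the walk violates (W2) or (W3). Then it has a backward edge $v_k\leftarrow v_{k+1}$, and the bits after position $k$ take no input from the earlier ones. Setting $A$ leaves these bits unchanged. So does setting $M$ to $M_{a^*}$ in addition, because any mediator bits among them receive the values they already have.

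Thus $\gamma$ is constant and both left sides vanish. By Lemma 3, the right side of (5) is nonzero if the walk violates (W2), and that of (4) is nonzero if it violates (W3).

Suppose the walk violates (W1). Then it is a directed path meeting $C$, and its bits form a Markov chain driven by $A$. Conditioning on $C$ cuts the chain, so the right side of (5) vanishes. The left side is $\Delta_\emptyset$, which is nonzero by Lemma 3.

So (2) fails for the coordinate $B_n$, and (1) fails for $Y$. If the walk visits $Y$ once, then $Y=B_n$. Otherwise $B_n$ is the difference of two one-to-one real codings of the finitely many values of $Y$. By linearity, (2) fails for $Y$ itself under one of these codings. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to compare the SV criterion, in the form given by Lemma 1, with (W1)–(W3).

(a) Split a proper walk from $A$ to $Y$ at its last visit to $\{A\}\cup M$. The first part is trivial or is a proper walk from $A$ to $M$. The second part is a proper walk from $\{A\}\cup M$ to $Y$.

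- If the walk is directed, both parts are directed and so avoid $C$. This is (W1).
- If it is open given $C$, both parts are open and so are directed. This is (W2).
- If it is open given $M\cup C$, the second part has no interior visit to $M$. That part is therefore open given $C$, and hence directed. Its starting position is then not a collider of the whole walk, so it is not in $M$. Thus the first part is trivial. This is (W3).

(b) Assume (W1)–(W3). For each $v\in M$, choose a directed path from $A$ to $Y$ on which $v$ is the first mediator. Let $\alpha_v$ be its part from $A$ to $v$, and $\beta_v$ its part from $v$ to $Y$.

Any directed path from $A$ to $v$, or from $v$ to $Y$, extends by $\beta_v$ or $\alpha_v$ to a directed path from $A$ to $Y$. By (W1), all directed paths for either pair therefore avoid $C$, and so are open. It remains to show that proper walks open given $C$ are directed.

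- If the walk runs from $A$ to $v\in M$, append $\beta_v$ and apply (W2).
- If it runs from $\{A\}\cup M$ to $Y$ and starts at $A$, apply (W2).
- If it runs from $\{A\}\cup M$ to $Y$ and starts at $v\in M$, prepend $\alpha_v$. The result is a proper walk from $A$ that visits $M$ only at the junction. It is open given $M\cup C$ if the junction is a collider, and open given $C$ otherwise. Apply (W3) or (W2).

Part (c) was proved in Section 5. ∎

**Proof of Theorem 3.** Let $(X,Z)$ denote either $(A,M)$ or $(\{A\}\cup M,Y)$, and let $D=D(X,Z,C)$.

*The criterion implies set 2.* A node of $C$ with a child in $D$ is not a descendant of $X$, since otherwise it would lie on a proper directed path to $Z$. So $Z_x$ is a function of $(C,U_D)$. By Lemmas 1 and 2, $C$ d-separates $U_D$ from $X$. For the second pair this gives I2. The error sets of both pairs are d-separated from $A$, hence so is their union. This gives I1.

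*Set 2 implies set 1.* Only P4 needs proof. By I1, the law of $(Y_{a,m},M_{a^*})$ given $C=c$ equals the law of $(Y_{a,m},M)$ given $A=a^*,C=c$. The latter factorizes by I2.

*Set 1 implies the criterion.* P1–P3 give $Z_x\perp\!\!\!\perp X\mid C$ for both pairs, and hence

$$P(Z_x=z)=\sum_cP(z\mid x,c)P(c)$$

in strictly positive models. Suppose a proper walk violates the condition of Lemma 1, and form its model. The display makes the effect of $B_0$ on $B_n$ equal to $\sum_c\Delta_C(c)P(c)$. Exactly as for (5), one of these two numbers is zero and the other is not, a contradiction. ∎
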